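# Exact Worst-Case Rates for Least Squares Regression with Generalized K-Norm Regularization and Smooth Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projected least squares algorithm with penalty $\lambda\|f\|_K^p$, $p>0$. The outputs are bounded, the eigenvalues of the integral operator $L_K$ are $O(i^{-2/s})$ with $0<s<2$, and the regression function lies in the range of $L_K^r$ with $r>1/2$. For $p\neq2$, the earlier bounds on the generalization error do not improve with $r$ in this range and are at best of order $m^{-2/(2+s)}$. We determine the exact worst-case exponent for every $p>0$, both for an a priori choice of $\lambda$ and for a data-driven one. It exceeds $2/(2+s)$ whenever $p\ge 2s/(2+s)$. For these $p$, the matching lower bounds hold for every kernel and marginal distribution with eigenvalues of order $i^{-2/s}$. With an a priori $\lambda$ and $1/2<r\le1$, every $p\ne2$ is polynomially slower in the worst case than $p=2$.

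## 1. Introduction

Let $X$ be a compact metric space, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$ with marginal $\rho_X$. The generalization error and the empirical error of a function $f$ are

$$\mathcal E(f)=\int (f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

The regression function $f_\rho(x)=\mathbb E(y\mid x)$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$; see [2]. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $\kappa=\sup_xK(x,x)$. We consider the algorithm

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^p\big\},\qquad p>0. \tag{1}$$

A minimizer exists, because the problem reduces to a coercive one on the span of the $K_{x_i}$. Our results apply to any global minimizer.

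Suppose that $f_\rho$ has smoothness $r>1/2$ and that the capacity exponent is $s$, as defined in Section 2. The main theorem of Wang and Nie [1] then gives the rate $m^{-2p/(2s+(s+2)p)}$. Steinwart, Hush, and Scovel [3] obtain the faster rate $m^{-2/(2+s)}$ for all $p\ge1$, and they point out that their rates do not depend on $p$. Mendelson and Neeman [4] obtain this rate up to logarithms for a penalty growing like $\|f\|_K^{2s/(2+s)}$, assuming bounded eigenfunctions.

These analyses, like the recent framework of [5], describe $f_\rho$ through an approximation error, whose order stops improving once $f_\rho\in\mathcal H_K$. For $p=2$ the solution is linear in the outputs, and operator methods give the minimax rate $m^{-4r/(4r+s)}$ for $1/2\le r\le1$ [6, 7].

We determine what smoothness $r>1/2$ yields for every $p$, including the nonconvex case $p<1$. In contrast with [3], the answer depends on $p$ even among convex penalties. We make no claim about $r\le1/2$.

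## 2. Main Result

Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $L_Kf=\int_X f(t)K_t\,d\rho_X(t)$, with orthonormal eigenfunctions $\phi_i$. Throughout we assume

$$|y|\le M\ \text{ almost surely},\qquad f_\rho=L_K^rg\ \text{ with }\ \|g\|_\rho\le G,\quad r>\tfrac12 . \tag{2}$$

**Definition 1.** The pair $(K,\rho_X)$ has capacity exponent $s\in(0,2)$ if

$$\mu_i\le c_\mu i^{-2/s}\quad\text{for all } i. \tag{3}$$

It is *regular* if, in addition, $\mu_i\ge c_\mu' i^{-2/s}$ for all $i\ge1$ and some $c_\mu'>0$.

The Sobolev space of order $\alpha>d/2$ on $[0,1]^d$, with the uniform distribution, is regular with $s=d/\alpha$.

The hypothesis in [1] is stronger than (3), as Lemma 7 shows. It reads

$$\sup_m\sup_{\mathbf x\in X^m}\log\mathcal N(B_1|_{\mathbf x},\eta)\le c_s\eta^{-s}\quad\text{for all }\eta>0. \tag{4}$$

Here $B_1$ is the unit ball of $\mathcal H_K$, and $\mathcal N(\cdot,\eta)$ is the covering number in $\mathbb R^m$ for the norm $(\frac1m\sum_i v_i^2)^{1/2}$.

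Let $\pi_B$ denote the projection of function values onto $[-B,B]$, and let $\pi=\pi_M$. Put

$$\beta=\min\{2r,2\},\qquad q=\max\{p,2\},\qquad p_s=\frac{2s}{2+s}<1,$$

$$\xi=\begin{cases}\min\Big\{2,\ \dfrac{4r}{4r+(1-2r)p}\Big\},&p\le2,\\[2mm] \beta,&p>2,\end{cases}$$

and define three exponents by

$$\theta_0=\frac{2\beta}{2\beta+s},\qquad \frac1{\theta_1}=1+\frac s2-\frac sq\Big(1-\frac1\xi\Big),\qquad \theta_2=\frac{p\xi}s . \tag{5}$$

Since $1<\xi\le\beta$, we have $2/(2+s)<\theta_1\le\theta_0<1$.

Moreover, $\theta_2\ge\theta_0$ whenever $p\ge p_s$. This is clear for $p\ge2$. For $p_s\le p<2$ we have $s/p\le1+s/2$, so

$$\frac1{\theta_2}=\max\Big\{\frac s{2p},\ \frac sp-\frac s2+\frac s{4r}\Big\}\le1+\frac s{4r}\le\frac1{\theta_0}.$$

In Theorems 2 and 3 and in Sections 3–6, constants depend only on $p,r,s,M,G,\kappa,c_\mu$ unless stated otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

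**Theorem 2.** *Assume (2) and (3), let $p>0$, and put $\theta=\min\{\theta_1,\theta_2\}$. There are constants $\Lambda$ and $C$ such that, for all $m\ge1$ and $0<\delta<1$, the choice $\lambda=\Lambda m^{-\theta/\xi}$ gives, with confidence $1-\delta$,*

$$\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2\le C\log\frac2\delta\; m^{-\theta}.$$

The exponent in [1] has reciprocal $1+s/2+s/p$, so $\theta$ is strictly larger for every $p$, $s$ and $r>1/2$. For $r\le1$ and $p\ge p_s$, our exponent takes the form

$$\frac1\theta=1+\frac s2-\frac s2\,\min\Big\{\frac p2,\frac2p\Big\}\Big(1-\frac1{2r}\Big). \tag{6}$$

It equals $4r/(4r+s)$ only when $p=2$.

A data-driven parameter can do better. Solve (1) on the first $\lceil m/2\rceil$ observations for each $\lambda\in\{2^j:j\in\mathbb Z,\ |j|\le(\log m)^2\}$. Let $\hat f_{\mathbf z}$ be the projected solution with the least empirical error on the remaining observations.

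**Theorem 3.** *Assume (2) and (3), let $p>0$, and put $\theta^*=\min\{\theta_0,\theta_2\}$. For $m\ge2$ and $0<\delta<1$, with confidence $1-\delta$,*

$$\|\hat f_{\mathbf z}-f_\rho\|_\rho^2\le C\log\frac2\delta\;m^{-\theta^*}.$$

Both exponents are exact. Write $\operatorname{err}(\lambda)=\|\pi(f_{\mathbf z,\lambda})-f_\rho\|_\rho^2$.

**Theorem 4.** *Fix $M,G,p>0$, $r>1/2$ and $s\in(0,2)$. Each statement below holds for some $c>0$ and all $m\ge m_0$, where $c$ and $m_0$ do not depend on $m$ or $\lambda$.*

*(a) Let $(K,\rho_X)$ be any regular pair. For every $\lambda>0$, some $\rho$ with marginal $\rho_X$ satisfies (2) and has $\operatorname{err}(\lambda)\ge cm^{-\theta_1}$ with probability at least $1/2$.*

*(b) Let $(K,\rho_X)$ be any regular pair. Some $\rho$ with marginal $\rho_X$ satisfies (2) and has $\inf_{\lambda>0}\operatorname{err}(\lambda)\ge cm^{-\theta_0}$ with probability at least $1/2$.*

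*(c) Let $p<1$. There is a Mercer kernel, depending only on $s$, that satisfies (4) and satisfies (3) with $c_\mu=2/s$ for every marginal. For this kernel, some $\rho$ satisfies (2) and has $\inf_{\lambda>0}\operatorname{err}(\lambda)\ge cm^{-\theta_2}$ with probability at least $1/2$.*

These are worst-case statements, and $\rho$ may depend on $m$. Since $\theta_2$ matters only when $p<p_s<1$, they cover all parameter values. Theorems 2 and 3 are proved in Section 6, and Theorem 4 in Section 7.

## 3. Error Decomposition

The functions $e_i=\sqrt{\mu_i}\phi_i$ are orthonormal in $\mathcal H_K$, and $\|h\|_\rho^2=\sum_i\mu_i\langle h,e_i\rangle_K^2$ for $h\in\mathcal H_K$. By (2), we may identify $f_\rho$ with an element $\sum_ia_ie_i$ of $\mathcal H_K$ such that

$$\sum_i a_i^2\mu_i^{1-2r}\le G^2. \tag{7}$$

Put

$$a=\|f_\rho\|_K,\qquad A=\max\{1,\kappa^{r-1/2}G\},\qquad B=\max\{M,2\sqrt\kappa A\}.$$

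Then $a\le A$, and $\pi_Bf=f$ whenever $\|f\|_K\le2a$. Since $|f_\rho|\le M$ almost everywhere, $\|\pi f-f_\rho\|_\rho\le\|\pi_Bf-f_\rho\|_\rho$. It therefore suffices to work with $\pi_B$.

Projection does not increase the empirical error. Comparing $f_{\mathbf z,\lambda}$ with $f_\rho$ in (1) thus gives

$$\|\pi_Bf_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le S(f_{\mathbf z,\lambda})+D(\lambda,f_{\mathbf z,\lambda}), \tag{8}$$

where

$$S(f)=\big(\mathcal E(\pi_Bf)-\mathcal E(f_\rho)\big)-\big(\mathcal E_{\mathbf z}(\pi_Bf)-\mathcal E_{\mathbf z}(f_\rho)\big),$$

$$D(\lambda,f)=\lambda\big(\|f_\rho\|_K^p-\|f\|_K^p\big).$$

We call $S$ the sample error and $D$ the regularization error. The bound $D\le\lambda a^p$ cannot detect smoothness beyond $r=1/2$, so we use the cancellation between the two terms of $D$. We also estimate $S$ on balls centered at $f_\rho$, as in [12], whose radii may tend to zero.

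## 4. Regularization Error

Define the increasing function

$$\omega(u)=u^2\max\{a,u\}^{p-2}\quad(u>0),\qquad \omega(0)=0.$$

Put $Q(\lambda)=\min\{\lambda a^p,\ (\lambda a^{p-2})^\beta,\ \lambda^\xi\}$ if $a>0$, and $Q(\lambda)=0$ if $a=0$.

**Proposition 5.** *Assume (2). There are constants $c_1,C_1>0$ such that, for all $\lambda>0$ and $f\in\mathcal H_K$,*

$$D(\lambda,f)\le\frac14\|\pi_Bf-f_\rho\|_\rho^2-c_1\lambda\,\omega(\|f-f_\rho\|_K)+C_1Q(\lambda).$$

*Proof.* Write $h=f-f_\rho$, $u=\|h\|_K$ and $b=\|f\|_K$. If $a=0$, then $D=-\lambda\omega(u)$, so assume $a>0$.

If $b>2a$, then $a<u\le3b/2$. Hence $\omega(u)=u^p$ and $D\le-(1-2^{-p})(2/3)^p\lambda u^p$.

Now let $b\le2a$, so that $u\le3a$ and $\pi_Bf=f$. The function $\chi(x)=(1-x^p)/(1-x^2)$, with $\chi(1)=p/2$, is positive and continuous on $[0,2]$. Put $\tau=\lambda a^{p-2}\chi(b/a)\asymp\lambda a^{p-2}$. With $h_i=\langle h,e_i\rangle_K$, we have

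$$D=\tau(a^2-b^2)=-2\tau\sum_ia_ih_i-\tau u^2 .$$

Since $2\tau|a_ih_i|\le\frac14(\mu_i+\tau)h_i^2+4\tau^2a_i^2/(\mu_i+\tau)$, it follows that

$$D\le\frac14\|h\|_\rho^2-\frac34\tau u^2+4\sum_i\frac{\tau^2a_i^2}{\mu_i+\tau}.$$

Here $\tau u^2\gtrsim\lambda\omega(u)$, because $a\le\max\{a,u\}\le3a$.

It remains to bound the sum. Let $0\le\alpha\le\beta-1$. We use $\mu_i+\tau\ge\mu_i^\alpha\tau^{1-\alpha}$, then Hölder's inequality and (7):

$$\sum_i\frac{\tau^2a_i^2}{\mu_i+\tau}\le\tau^{1+\alpha}\sum_ia_i^2\mu_i^{-\alpha}\lesssim(\lambda a^{p-2})^{1+\alpha}\,a^{2-2\alpha/(2r-1)} .$$

For $\alpha=0$ the right side is $\lambda a^p$. For $\alpha=\beta-1$ it is $\lesssim(\lambda a^{p-2})^\beta$, since $\alpha\le2r-1$ and $a\le A$. For $\alpha=\xi-1$ it equals

$$\lambda^\xi\, a^{\,p\xi-4r(\xi-1)/(2r-1)}.$$

The definition of $\xi$ gives $1-1/\xi\le p(2r-1)/(4r)$. So this power of $a$ is nonnegative, and the expression is $\lesssim\lambda^\xi$. □

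*Remark 6.* The regularization error in [1] is of order $\lambda$ for all $r>1/2$, whereas here it is of order $\lambda^\xi$ with $\xi>1$. Trading a difference of penalties against the residual is the idea behind Bregman estimates and variational source conditions in inverse problems [9, 10]. Bubba et al. [11] apply such estimates under random sampling for $1<p\le2$, using a weight similar to $\omega$. They bound a Bregman distance and do not derive lower bounds.

## 5. Sample Error

On $\mathcal H_K$, let $T=\mathbb E(K_x\otimes K_x)$ and $T_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$. Then $Te_i=\mu_ie_i$ and $\langle Th,h\rangle_K=\|h\|_\rho^2$. Passing from eigenvalues to expected empirical entropy is an idea used in [3]; we give a short proof of the form we need.

**Lemma 7.** *Condition (3) implies $\mathbb E\log\mathcal N(B_1|_{\mathbf x},\eta)\lesssim\eta^{-s}$ for all $\eta>0$. Condition (4) implies (3), with $c_\mu$ depending only on $c_s$ and $s$.*

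*Proof.* The set $B_1|_{\mathbf x}$ is an ellipsoid whose squared semiaxes are the eigenvalues $\hat\mu_i$ of $T_{\mathbf x}$. Discard the semiaxes of length at most $\eta$ and compare volumes in the remaining directions. This gives

$$\log\mathcal N(B_1|_{\mathbf x},2\eta)\le\sum_{\hat\mu_i>\eta^2}\log\frac{3\sqrt{\hat\mu_i}}\eta\le2\operatorname{tr}\log(I+T_{\mathbf x}/\eta^2). \tag{9}$$

Compute the trace in an eigenbasis of $T$. Apply Jensen's inequality first to the spectral measure of $T_{\mathbf x}$ and then to the expectation. The expected trace is at most $\sum_i\log(1+\mu_i/\eta^2)\lesssim\eta^{-s}$.

For the second claim, fix $n$. By the law of large numbers, there is a sample on which the empirical norm is at least $\frac12\|\cdot\|_\rho$ throughout the span of $e_1,\dots,e_n$. Then $B_1|_{\mathbf x}$ contains an $n$-dimensional ball of radius $\sqrt{\mu_n}/2$. Hence $n\log2\le c_s(\sqrt{\mu_n}/4)^{-s}$. □

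The next lemma is a special case of [13, Theorem 3.3], with a sub-root function proportional to $\sqrt v$. The $\sigma_i$ are independent random signs, and $\mathbb E_{\mathbf z}$ denotes the sample mean.

**Lemma 8.** *Let $\mathcal G$ be a class of functions with $|g|\le b$ and $\mathbb Eg^2\le4b\,\mathbb Eg$. Suppose that*

$$\mathfrak R(v):=\mathbb E\sup_{g\in\mathcal G,\ \mathbb Eg^2\le v}\frac1m\sum_i\sigma_ig(z_i)\le c\sqrt{v_0v}\quad\text{for all }v\ge v_0>0 .$$

*Then, for $t>0$, with probability at least $1-e^{-t}$, every $g\in\mathcal G$ satisfies $\mathbb Eg\le2\mathbb E_{\mathbf z}g+C(v_0+t/m)$. The constant $C$ depends only on $b$ and $c$.*

Put $\psi(u)=\min\{1,(um^{-1/s})^{p_s}\}$.

**Proposition 9.** *Assume (2) and (3). With confidence $1-\delta/2$, every $f\in\mathcal H_K$ satisfies*

$$S(f)\le\frac12\|\pi_Bf-f_\rho\|_\rho^2+C_2\,\psi(\|f-f_\rho\|_K)+\frac{C_2}m\log\frac2\delta .$$

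*Proof.* Let $g_f(z)=(\pi_Bf(x)-y)^2-(f_\rho(x)-y)^2$ and $b=4B^2$. Then $S(f)=\mathbb Eg_f-\mathbb E_{\mathbf z}g_f$, and

$$|g_f|\le b,\qquad \mathbb Eg_f^2\le4b\,\mathbb Eg_f,\qquad |g_f-g_{f'}|\le4B|f-f'| .$$

Fix $R>0$. Put $\mathcal G=\{g_f:\|f-f_\rho\|_K\le R\}$ and $v_0=(Rm^{-1/s})^{p_s}$. For $v\ge v_0$, let $\hat v$ be the supremum of $\mathbb E_{\mathbf z}g^2$ over those $g\in\mathcal G$ with $\mathbb Eg^2\le v$. Symmetrization and contraction give

$$\mathbb E\hat v\le V:=v+4b\,\mathfrak R(v).$$

Apply Dudley's entropy integral conditionally on the sample. Then use the Cauchy–Schwarz inequality, Markov's inequality for $\hat v$, and Lemma 7:

$$\begin{aligned}
\mathfrak R(v)&\lesssim\frac1{\sqrt m}\int_0^\infty\mathbb E\Big[\mathbf 1_{\{\hat v>\eta^2\}}\sqrt{\log\mathcal N(\mathcal G|_{\mathbf z},\eta)}\Big]d\eta\\
&\lesssim\frac1{\sqrt m}\int_0^\infty\min\Big\{1,\frac{\sqrt V}\eta\Big\}\Big(\frac R\eta\Big)^{s/2}d\eta
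\lesssim v_0^{(2+s)/4}V^{(2-s)/4}\le\sqrt{v_0V}.
\end{aligned}$$

Solving for $\mathfrak R(v)$ gives $\mathfrak R(v)\lesssim\sqrt{v_0v}$, so Lemma 8 applies.

For $j=0,1,\dots$, use it with $R=2^jm^{-1/2}$ and $t=\log(2/\delta)+j+1$. The failure probabilities sum to less than $\delta/2$. At level $j$ we have $v_0=2^{jp_s}/m\gtrsim(j+1)/m$.

Given $f$, put $u=\|f-f_\rho\|_K$ and take the least $j$ with $u\le2^jm^{-1/2}$. Then $v_0\le1/m+2(um^{-1/s})^{p_s}$. This proves the claim when $u\le m^{1/s}$. For larger $u$, use $S(f)\le2b$. □

## 6. Total Error

The negative term in Proposition 5 absorbs the term $\psi$ in Proposition 9. It is enough to check this at two radii.

**Proposition 10.** *Assume (2) and (3), and put $\Lambda=A^2C_2/c_1$. Let $1/m\le\varepsilon\le1$ and $u_\varepsilon=m^{1/s}\varepsilon^{1/p_s}$. Suppose that*

$$\lambda\,\omega(u_\varepsilon)\ge\Lambda A^{-2}\varepsilon\qquad\text{and}\qquad\lambda\ge\Lambda m^{-p/s}. \tag{10}$$

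*Then, with confidence $1-\delta/2$, $\operatorname{err}(\lambda)\lesssim\varepsilon\log(2/\delta)+Q(\lambda)$.*

*Proof.* Put $u=\|f_{\mathbf z,\lambda}-f_\rho\|_K$. By (8) and Propositions 5 and 9,

$$\frac14\|\pi_Bf_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C_2\psi(u)-c_1\lambda\omega(u)+C_1Q(\lambda)+\frac{C_2}m\log\frac2\delta .$$

If $u\le u_\varepsilon$, then $\psi(u)\le\varepsilon$. It remains to show that $c_1\lambda\omega(u)\ge C_2\psi(u)$ for $u\ge u_\varepsilon$.

By (10), this holds at $u_\varepsilon$. It also holds at $m^{1/s}$, since $\omega(u)\ge A^{-2}u^p$ for $u\ge1$. The function $\omega(u)u^{-p_s}$ increases on $(0,a]$ and is monotone on $[a,\infty)$. Its minimum over $[u_\varepsilon,m^{1/s}]$ is therefore attained at an endpoint, so the inequality holds on this interval. Beyond $m^{1/s}$, $\psi$ is constant and $\omega$ increases. □

For $\varepsilon=m^{-\vartheta}$, note that

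$$u_\varepsilon=\varepsilon^{(1+s/2-1/\vartheta)/s}. \tag{11}$$

*Proof of Theorem 2.* Take $\varepsilon=m^{-\theta}$ and $\lambda=\Lambda\varepsilon^{1/\xi}$. The second condition in (10) follows from $\theta\le\theta_2$.

By (11) and $\theta\le\theta_1$, we have $u_\varepsilon\ge\varepsilon^{(1-1/\xi)/q}$. Also $\omega(u)\ge A^{-2}u^q$ for $u\le1$. Hence $\omega(u_\varepsilon)\ge A^{-2}\varepsilon^{1-1/\xi}$, which gives the first condition. Finally, $Q(\lambda)\le\lambda^\xi\lesssim\varepsilon$. □

*Proof of Theorem 3.* Apply Proposition 10 to the first $n=\lceil m/2\rceil$ observations, with $\varepsilon=n^{-\theta^*}$. By (11) and $\theta^*\le\theta_0$, we have $u_\varepsilon\ge u_0:=\varepsilon^{(1-1/\beta)/2}$. Put

$$\lambda_1=\frac{\varepsilon}{\omega(u_0)}=\varepsilon^{1/\beta}\max\{a,u_0\}^{2-p},\qquad\lambda_\rho=\Lambda\max\{\lambda_1,n^{-p/s}\}.$$

Every $\lambda\in[\lambda_\rho,2\lambda_\rho]$ satisfies (10). It also satisfies $Q(\lambda)\lesssim\varepsilon$, as the following three cases show.

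- If $\lambda_1\le n^{-p/s}$, then $\lambda^\xi\lesssim n^{-\theta_2}\le\varepsilon$.
- If $\lambda_1>n^{-p/s}$ and $a\le u_0$, then $\lambda a^p\lesssim\lambda_1u_0^p=\varepsilon$.
- If $\lambda_1>n^{-p/s}$ and $a>u_0$, then $(\lambda a^{p-2})^\beta\lesssim\varepsilon$.

Uniformly in $\rho$, we have $|\log\lambda_\rho|\lesssim\log m$. So the grid meets $[\lambda_\rho,2\lambda_\rho]$ once $m$ exceeds a constant. For smaller $m$, the trivial bound $4M^2$ suffices.

Now condition on the first $n$ observations. Let $E_j$ be the excess generalization error of the $j$th projected candidate, and $\hat E_j$ its excess empirical error on the remaining observations. The excess loss is bounded by $4M^2$ and has second moment at most $16M^2E_j$. Bernstein's inequality and a union bound give, with confidence $1-\delta/2$,

$$|\hat E_j-E_j|\le\frac12E_j+\frac Cm\log\frac{2m}\delta\quad\text{for all }j.$$

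The selected candidate thus has error at most $3\min_jE_j+(4C/m)\log(2m/\delta)$. Since $\theta^*<1$, the theorem follows. □

*Remark 11.* The gap between $\theta_1$ and $\theta_0$ is the cost of not knowing $\|f_\rho\|_K$. Suppose that a bound $a\ge a_0>0$ is given, and let constants depend on $a_0$. Take $\varepsilon=m^{-\min\{\theta_0,\,p\beta/s\}}$, and let $\lambda$ be a large multiple of $\varepsilon^{1/\beta}$. Then $\omega(u_\varepsilon)\gtrsim\varepsilon^{1-1/\beta}$ and $Q(\lambda)\lesssim\lambda^\beta$. Proposition 10 gives $\operatorname{err}(\lambda)\lesssim\varepsilon\log(2/\delta)$, which is the rate $m^{-\theta_0}$ for all $p\ge p_s$.

## 7. Lower Bounds

For $0<\tau<\infty$, define the ridge solutions

$$h_{\mathbf z,\tau}=(T_{\mathbf x}+\tau)^{-1}\frac1m\sum_iy_iK_{x_i},\qquad h_\tau=(T+\tau)^{-1}Tf_\rho,$$

and put $h_{\mathbf z,\infty}=h_\infty=0$. Differentiating (1) at a nonzero minimizer shows, as in [8], that

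$$f_{\mathbf z,\lambda}=h_{\mathbf z,\tau}\quad\text{with}\quad\tau=\frac p2\lambda\|f_{\mathbf z,\lambda}\|_K^{p-2}. \tag{12}$$

If $f_{\mathbf z,\lambda}=0$, we set $\tau=\infty$. Since $\tau$ is random, we need estimates that are uniform in $\tau$.

Until the proof of part (c), $(K,\rho_X)$ is a fixed regular pair, and constants may depend on it. In the next two lemmas,

$$\tau_0=\ell m^{-b}\quad\text{with fixed }\ell>0\text{ and }0<b<\frac2{2+s}. \tag{13}$$

Thus $\tau_0^{-1-s/2}/m$ tends to zero at a polynomial rate.

By (3),

$$\mathbb E\|(T+\tau_0)^{-1/2}K_x\|_K^2=\sum_i\frac{\mu_i}{\mu_i+\tau_0}\lesssim\tau_0^{-s/2}. \tag{14}$$

Also $\|(T+\tau_0)^{-1/2}K_x\|_K^2\le\kappa/\tau_0$. So the expected squared Hilbert–Schmidt norm of $(T+\tau_0)^{-1/2}(T_{\mathbf x}-T)(T+\tau_0)^{-1/2}$ is $\lesssim\tau_0^{-1-s/2}/m$. Consequently, the event

$$\Omega=\{T+\tau_0\preceq2(T_{\mathbf x}+\tau_0)\}$$

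has probability tending to one.

**Lemma 12.** *Let $|y|\le M$, and let $f_\rho$ be a combination of at most two of the $e_i$, with $\sqrt\kappa\|f_\rho\|_K\le M/2$. For large $m$, with probability at least $7/8$, all $\tau\in[\tau_0,\infty]$ satisfy $\|h_{\mathbf z,\tau}\|_\infty\le M$ and*

$$\|h_{\mathbf z,\tau}-h_\tau\|_\rho^2+\tau_0\|h_{\mathbf z,\tau}-h_\tau\|_K^2\le C_3\frac{\tau_0^{-s/2}}m .$$

*The constant $C_3$ does not depend on $\ell$ or $b$.*

*Proof.* The case $\tau=\infty$ is trivial. For finite $\tau$,

$$(T_{\mathbf x}+\tau)(h_{\mathbf z,\tau}-h_\tau)=\frac1m\sum_i(y_i-f_\rho(x_i))K_{x_i}+\sum_j\frac\tau{\mu_j+\tau}(T_{\mathbf x}-T)a_je_j .$$

The right side combines at most three vectors that do not depend on $\tau$, with coefficients in $[0,1]$. Each vector is a centered average of independent terms $\zeta K_x$ with $|\zeta|\le2M$. By (14), its image under $(T+\tau_0)^{-1/2}$ has expected squared norm $\lesssim\tau_0^{-s/2}/m$.

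On $\Omega$, we have $\|(T+\tau)^{1/2}(T_{\mathbf x}+\tau)^{-1}(T+\tau)^{1/2}\|\le2$ for all $\tau\ge\tau_0$. Markov's inequality now gives the displayed bound. That bound makes $\|h_{\mathbf z,\tau}-h_\tau\|_K$ tend to zero uniformly in $\tau$, while $\|h_\tau\|_\infty\le M/2$. □

For very small $\tau$, operator concentration is unavailable and the projection may be active. We instead show that an accurate solution would allow a small perturbation of the data to be decoded from a short list.

**Lemma 13.** *There is a symmetric density $\varphi$ on $[-M/2,M/2]$ with the following property. Let $\|f_\rho\|_\infty\le M/2$ and $y=f_\rho(x)+\zeta$, where $\zeta$ is independent of $x$ and has density $\varphi$. For large $m$, with probability at least $7/8$,*

$$\inf_{0<\tau\le\tau_0}\|\pi h_{\mathbf z,\tau}-f_\rho\|_\rho^2\ge c\,\frac{\tau_0^{-s/2}}m .$$

*The density, the constant $c>0$ and the threshold for $m$ may depend on $b$ and $\ell$, but not on $f_\rho$.*

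*Proof. Step 1: perturbations.* Let $N=\max\{i:\mu_i\ge1250\,\tau_0\}\asymp\tau_0^{-s/2}$. The Varshamov–Gilbert lemma [14] gives $\mathcal W\subset\{0,1\}^N$ with $|\mathcal W|\ge2^{N/8}$ and pairwise Hamming distances at least $N/8$. For a constant $\gamma\in(0,1]$ chosen below, put

$$\Delta_w=\frac\gamma{\sqrt m}\sum_{i\le N}w_i\phi_i,\qquad d=\gamma\sqrt{N/m}.$$

Then $\|\Delta_w\|_\rho\le d$, the pairwise distances in $L^2_{\rho_X}$ exceed $d/3$, and $\|\Delta_w\|_K^2\le d^2/\mu_N$. By (13), $\kappa\|\Delta_w\|_K^2\le m^{-\nu}$ for large $m$, where $\nu>0$ depends only on $b$ and $s$.

Let $\mathbf z^w=\{(x_i,y_i+\Delta_w(x_i))\}_{i=1}^m$. By linearity,

$$h_{\mathbf z^w,\tau}=h_{\mathbf z,\tau}+v,\qquad v=(T_{\mathbf x}+\tau)^{-1}T_{\mathbf x}\Delta_w .$$

We have $\|v\|_K\le\|\Delta_w\|_K$, so $\|v\|_\infty\le M/2$ for large $m$. For $\tau\le\tau_0$ and $t\ge0$, we have $(t+\tau_0)\tau^2/(t+\tau)^2\le\tau_0$. On $\Omega$, this yields

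$$\|v-\Delta_w\|_\rho^2\le2\tau_0\|\Delta_w\|_K^2\le(d/25)^2 .$$

Pointwise, we also have

$$|\pi(h_{\mathbf z,\tau}+v)-f_\rho-v|\le4|\pi h_{\mathbf z,\tau}-f_\rho| .$$

Where $|h_{\mathbf z,\tau}|\le M$, this follows from $|f_\rho+v|\le M$. Elsewhere, the left side is at most $2M$ and the right side is at least $2M$.

Let $E$ be the event that $\|\pi h_{\mathbf z,\tau}-f_\rho\|_\rho<d/100$ for some $\tau\le\tau_0$. For any sample $\mathbf z'$, define the list

$$\mathcal L(\mathbf z')=\{w\in\mathcal W:\ \|\pi h_{\mathbf z',\tau}-f_\rho-\Delta_w\|_\rho<d/12\text{ for some }\tau\in(0,\infty)\}.$$

The estimates above show that, on $E\cap\Omega$, $w\in\mathcal L(\mathbf z^w)$ for every $w$.

*Step 2: the list is short.* For each $x$, the map $\tau\mapsto h_{\mathbf z',\tau}(x)$ is a rational function of degree at most $m$ with no positive pole. It has at most $2m$ monotone pieces on $(0,\infty)$, so its projection has total variation at most $4mM$. For any $\tau_1<\dots<\tau_n$, it follows that

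$$\sum_{i<n}\|\pi h_{\mathbf z',\tau_{i+1}}-\pi h_{\mathbf z',\tau_i}\|_\rho^2\le8mM^2 .$$

Distinct members of the list correspond to projected solutions at distance at least $d/6$. Hence $|\mathcal L(\mathbf z')|\le n_0:=1+288mM^2/d^2$, and $\log n_0=O(\log m)$.

*Step 3: information.* Fix an integer $k\ge\max\{2,2/\nu\}$, and let $\varphi(u)$ be proportional to $(1-4u^2/M^2)_+^k$. Put

$$\bar\varphi=\Big(1-\frac1m\Big)\varphi+\frac1{2Mm}\mathbf 1_{[-M,M]} .$$

Since $\varphi^{1/k}$ is Lipschitz, $|\varphi(u-t)-\varphi(u)|\lesssim|t|\varphi(u)^{1-1/k}+|t|^k$. For $t^2\le m^{-\nu}$ and large $m$, this gives

$$\mathrm{KL}\big(\varphi(\cdot-t)\,\|\,\bar\varphi\big)\le\int_{-M}^M\frac{(\varphi(u-t)-\bar\varphi(u))^2}{\bar\varphi(u)}\,du\lesssim t^2+mt^{2k}+\frac1m\lesssim t^2+\frac1m .$$

Let $W$ be uniform on $\mathcal W$ and independent of $\mathbf z$. Compare each $\mathbf z^w$ with a sample having regression function $f_\rho$ and noise density $\bar\varphi$. This bounds the mutual information by $I(W;\mathbf z^W)\le C(\gamma^2N+1)$, with $C$ independent of $\gamma$.

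Under the product of the laws of $W$ and $\mathbf z^W$, the list contains $W$ with probability at most $n_0/|\mathcal W|$. The data processing inequality therefore gives the list form of Fano's inequality:

$$\mathbb P(E\cap\Omega)\le\mathbb P\big(W\in\mathcal L(\mathbf z^W)\big)\le\frac{C(\gamma^2N+1)+\log2}{\log|\mathcal W|-\log n_0}.$$

Since $N$ grows polynomially in $m$, the right side is at most $1/16$ for a small fixed $\gamma$ and large $m$. Hence $\mathbb P(E)\le1/8$ for large $m$. □

Put $\gamma_0=\min\{G/2,M/(4\kappa^r)\}$ and $F_j=\gamma_0\mu_j^{r-1/2}e_j$. The targets $0$, $F_j$ and $F_1+F_j$ satisfy the smoothness condition in (2) and $\sqrt\kappa\|f_\rho\|_K\le M/2$. We use them either without noise or with the noise of Lemma 13, so $|y|\le M$.

*Proof of Theorem 4(b).* Given $\tau_0$ as in (13), let $j$ be the least index with $\mu_j\le\tau_0$. Regularity gives $\mu_j\asymp\tau_0$. Take $f_\rho=F_1+F_j$ with noise. For all $\tau\ge\tau_0$,

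$$\|h_\tau-f_\rho\|_\rho^2=\gamma_0^2\sum_{i\in\{1,j\}}\mu_i^{2r}\Big(\frac\tau{\mu_i+\tau}\Big)^2\gtrsim\tau_0^2+\tau_0^{2r}\ge\tau_0^\beta .$$

Suppose that $m\tau_0^{\beta+s/2}$ exceeds a sufficiently large constant. Then Lemma 12 gives, with probability at least $7/8$,

$$\inf_{\tau_0\le\tau\le\infty}\|\pi h_{\mathbf z,\tau}-f_\rho\|_\rho^2\gtrsim\tau_0^\beta . \tag{15}$$

Choose $\tau_0=\ell m^{-2/(2\beta+s)}$ with $\ell$ large. By (15) and Lemma 13, with probability at least $3/4$, every ridge solution has error $\gtrsim m^{-\theta_0}$. Now apply (12). □

*Proof of Theorem 4(a).* Put $\varepsilon=m^{-\theta_1}$ and $\lambda_0=\varepsilon^{1/\xi}$, and let $\tau$ be given by (12). Since $\|\pi f\|_\rho\le\sqrt\kappa\|f\|_K$, the targets $F_1$ and $F_1+F_j$ obey the following alternative:

$$\text{either}\quad\operatorname{err}(\lambda)\ge\tfrac14\|F_1\|_\rho^2\quad\text{or}\quad\|f_{\mathbf z,\lambda}\|_K\ge a_*:=\frac{\|F_1\|_\rho}{2\sqrt\kappa}. \tag{16}$$

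The first possibility already gives the desired bound, so we assume the second whenever we use (16).

*Case 1: $\lambda\ge\lambda_0$ and $p\le2$.* Take $f_\rho=F_j$ without noise, with $j$ chosen below. Then $\|f_{\mathbf z,\lambda}\|_K\le\|F_j\|_K$. So the projection is inactive, and

$$\tau\gtrsim\lambda_0\,\mu_j^{(r-1/2)(p-2)} .$$

With probability at least $3/4$, $\langle T_{\mathbf x}e_j,e_j\rangle_K\le4\mu_j$. Jensen's inequality then gives

$$\operatorname{err}(\lambda)\ge\gamma_0^2\mu_j^{2r}\big\langle\tau(T_{\mathbf x}+\tau)^{-1}e_j,e_j\big\rangle_K^2\ge\gamma_0^2\mu_j^{2r}\Big(\frac\tau{4\mu_j+\tau}\Big)^2,$$

with the last factor read as one if $\tau=\infty$.

If $\xi=2$, take $j=1$ to obtain $\operatorname{err}(\lambda)\gtrsim\lambda_0^2=\varepsilon$. Otherwise $2r/\xi=1+(2-p)(r-1/2)$, and we take $j$ with $\mu_j\asymp\varepsilon^{1/(2r)}$. Then $\tau\gtrsim\mu_j$, so $\operatorname{err}(\lambda)\gtrsim\varepsilon$.

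*Case 2: $\lambda\ge\lambda_0$ and $p>2$.* Here $\xi=\beta$ and $\theta_1<\theta_0$. Put $\tau_0=\frac p2a_*^{p-2}\lambda_0$. This satisfies (13), and $m\tau_0^{\beta+s/2}\to\infty$. Take the target used for (15). By (12) and (16), $\tau\ge\tau_0$. Hence $\operatorname{err}(\lambda)\gtrsim\lambda_0^\beta=\varepsilon$ with probability at least $7/8$.

In the two remaining cases, put

$$\tau_0=(m\varepsilon)^{-2/s}=\varepsilon^{1-(2/q)(1-1/\xi)} .$$

This satisfies (13), because $2/(2+s)<\theta_1<1$. Also $\tau_0^{-s/2}/m=\varepsilon$. By Lemma 13, applied with a constant multiple of $\tau_0$, it suffices to show that $f_{\mathbf z,\lambda}$ is a ridge solution with parameter $\lesssim\tau_0$, with probability at least $7/8$.

*Case 3: $\lambda<\lambda_0$ and $p\le2$.* Take $f_\rho=F_1$ with noise. By (12) and (16), $\tau\lesssim\lambda_0=\tau_0$.

*Case 4: $\lambda<\lambda_0$ and $p>2$.* Take $f_\rho=0$ with noise. If $f_{\mathbf z,\lambda}=0$, then differentiating (1) gives $\sum_iy_iK_{x_i}=0$, so $f_{\mathbf z,\lambda}=h_{\mathbf z,\tau_0}$. If $\tau_0<\tau<\infty$, then on the event of Lemma 12 we have $\|f_{\mathbf z,\lambda}\|_K^2\lesssim\varepsilon/\tau_0$. By (12),

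$$\tau\lesssim\lambda_0(\varepsilon/\tau_0)^{(p-2)/2}=\varepsilon^{1/\xi+(1-2/p)(1-1/\xi)}=\tau_0 .$$

This completes the proof of (a). □

*Proof of Theorem 4(c).* Let $X=\{0\}\cup\{1/j:j\ge1\}$. Put $K(1/j,1/j)=k_j:=j^{1-2/s}$, and $K=0$ elsewhere. Since $k_j\to0$, this is a Mercer kernel, and $\|f\|_K^2=\sum_jf(1/j)^2/k_j$.

For a marginal with masses $\nu_j$, the eigenvalues are the numbers $\nu_jk_j$. If $n$ of them are at least $t$, then

$$1\ge t\sum_{j\le n}j^{2/s-1}\ge\frac s2\,t\,n^{2/s}.$$

So (3) holds with $c_\mu=2/s$ for every marginal. Applying this to empirical measures in (9) gives (4).

Put $\mu=m^{-\theta_2/(2r)}$ and $\tau_1=m^{-2/s}$. Since $p<1$, we have $\xi<2$, and therefore

$$\tau_1^{p/2}=\mu^{2r/\xi}=\mu^{1+(2-p)(r-1/2)} . \tag{17}$$

For large $m$, define $\rho$ as follows.

- The point $1$ has mass $\mu$ and output $a=\min\{M,G\}\,\mu^{r-1/2}$.
- Each point $1/j$ with $m<j\le2m$ has mass $1/(2m)$ and output $\pm M$ with equal probabilities.
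- The point $0$ has the remaining mass and output $0$.

Then (2) holds. Let $n_j$ be the number of observations at $1/j$, and $Y_j$ the sum of their outputs. By (12),

$$f_{\mathbf z,\lambda}(1/j)=\frac{k_jY_j}{n_jk_j+m\tau}\in[-M,M].$$

Let $J=\{j\in(m,2m]:n_j=1\}$. Then $\mathbb E|J|\ge m/4$, and changing one observation changes $|J|$ by at most $2$. By the bounded differences inequality and Markov's inequality, for large $m$ the following hold together with probability at least $1/2$:

$$|J|\ge m/8,\qquad n_1\le16\mu m,\qquad\sum_{j>m}Y_j^2\le8M^2m .$$

Fix such a sample and any $\lambda>0$. For $m<j\le2m$, we have $k_j\asymp m\tau_1$ and $k_j\le m\tau_1$. The points indexed by $J$ and the point $1$ give

$$\operatorname{err}(\lambda)\gtrsim\min\{1,\tau_1/\tau\}^2+\mu^{2r}\min\{1,\tau/\mu\}^2 .$$

Since $\mu^{2r}=m^{-\theta_2}$, it suffices to show that $\tau\lesssim\tau_1$ or $\tau\gtrsim\mu$. We may assume $\tau_1<\tau<\infty$.

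For $j\in J$, the residual at $1/j$ then has absolute value between $M/2$ and $M$. Replacing the values at these points by $Y_j$ lowers the empirical error by at least $M^2/32$. The modification has $K$-norm $\lesssim m^{1/s}$, and $\|\cdot\|_K^p$ is subadditive. Minimality in (1) therefore forces

$$\lambda\gtrsim m^{-p/s}=\tau_1^{p/2}.$$

On the other hand,

$$\|f_{\mathbf z,\lambda}\|_K^2\le a^2+\sum_{j>m}\frac{k_jY_j^2}{(m\tau)^2}\lesssim\mu^{2r-1}+\frac{\tau_1}{\tau^2}.$$

Substituting both estimates into (12) and using (17), we obtain

$$\tau\gtrsim\min\{\mu,\ \tau_1^{p-1}\tau^{2-p}\}.$$

Since $p<1$, this means $\tau\gtrsim\mu$ or $\tau\lesssim\tau_1$. □

*Remark 14.* The table compares the exponents for $r=s=1$.

| | $p=1/2$ | $p=1$ | $p=2$ | $p=4$ |
|---|---|---|---|---|
| Wang and Nie [1] | $2/7$ | $2/5$ | $1/2$ | $4/7$ |
| Best of [3, 6] | not covered | $2/3$ | $4/5$ | $2/3$ |
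| A priori $\lambda$, exact | $4/7$ | $8/11$ | $4/5$ | $8/11$ |
| Data-driven $\lambda$, exact | $4/7$ | $4/5$ | $4/5$ | $4/5$ |

For $p=2$, our exponent is the known one of [6]. For $p>1$, the exponent of Theorem 3 is to be expected, because (1) then has the same solution path as ridge regression [8]. The main new statements are Theorem 2 for $p\ne2$ and its matching lower bound. By (6) and Theorem 4(a), the independence of $p$ found in [3] fails for a priori parameters and $1/2<r\le1$, on every regular pair.

The saturation point also depends on $p$. The exponent $\theta$ stops improving at $r=1$ when $p\ge2$, and at $r=p/(2p-2)$ when $1<p<2$. For $p\le1$, it increases strictly with $r$ on all of $(1/2,\infty)$.
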